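# Redundancy Reduction and Source-Selective Cells: Conditions on the Sources and Networks with Adaptive Transfer Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A factorial code separates a linear mixture of independent sources, but in general it does not separate a nonlinear one. We show that the sources are nevertheless recovered *inside* the network which builds the code. Take any finite network, feedforward or recurrent, in which every cell has its own arbitrary smooth transfer function, and suppose that it turns a nonlinear mixture into an invertible factorial code. Then each source has a cell which responds to that source alone, unless the density of the source obeys a differential equation fixed in advance by the mixture and the number of cells. This holds locally for smooth transfer functions, and globally for analytic ones.

The order of the equation is at most quadratic in the number of cells, and we show that this rate is optimal. The result is stable: in a network with bounded parameters, the departure from selectivity is at most a power of the redundancy. As an application, we consider the proposal of Nadal and Parga to add layers until the output is factorial. For deep mixtures with unknown distortions in every layer, and under explicit hypotheses, this procedure stops at the true depth and returns the true sources.

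## Introduction

Barlow proposed that sensory systems reduce the redundancy of their input [2], and that single cells come to stand for meaningful features of the environment [3]. For linear mixtures the first principle implies the second. By the Darmois–Skitovich theorem [7, 6], a linear filter with independent outputs gives each non-Gaussian source an output of its own.

Nadal and Parga [18] studied conditions which guarantee that such a filter has been found, and in their last section they turned to nonlinear mixtures. They considered multilayer networks in which the transfer functions are adapted together with the couplings, as the infomax principle requires [17]. They asked how many layers are needed, and suggested adding layers until the output factorizes.

It is now well known that independent outputs may be thorough mixtures of the sources [10, 14]. The usual response is to supply auxiliary variables [11], or to restrict the admissible maps until the spurious solutions disappear [21, 5, 24, 12, 15]. Networks with freely adaptable transfer functions are outside the reach of that approach. Whenever such a network separates the sources, one more layer can mix them again and keep the code factorial.

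We therefore ask a different question: *can a network build a factorial code without computing the sources somewhere along the way?* We prove that, except for special source densities, it cannot. No assumption is made on the depth, the width or the connectivity, and the transfer functions need only be smooth. In this sense Barlow's first principle implies the second for nonlinear mixtures too.

Section 1 defines the model and reduces independence to a local identity. Section 2 contains the main theorem and shows that the order of its condition is optimal. Section 3 treats codes which are only approximately factorial. In section 4 we locate the selective cells when layers are added one at a time. The algebraic identity on which the results rest is proved in the Appendix.

## 1 Nonlinear mixtures of independent sources

### 1.1 Statement of the problem

The sources $\sigma_1,\dots,\sigma_N$, $N\ge2$, are independent, with positive $C^\infty$ densities $p_1,\dots,p_N$ on $\mathbb R$. The data are

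$$\mathbf S=F(\boldsymbol\sigma),\tag{1}$$

where $F:\mathbb R^N\to\mathbb R^{N'}$, $N'\ge N$, is any real analytic map.

A *network* consists of $M$ cells, whose potentials satisfy

$$h_m=\sum_{j=1}^{N'}J_{mj}S_j+\sum_{l=1}^{M}W_{ml}\,f_l(h_l)-\theta_m .\tag{2}$$

The couplings $\mathbf J,\mathbf W$ and the thresholds $\theta_m$ are real numbers. Each $f_m$ is an arbitrary $C^\infty$ function, not necessarily monotone. We call $f_m'$ the *slope* of cell $m$, and put $\mathbf T=\mathrm{diag}(f_m'(h_m))$. We assume that $\mathbf h(\boldsymbol\sigma)$ is a smooth solution of (2) on $\mathbb R^N$ with

$$\delta\equiv\det(\mathbf 1-\mathbf W\mathbf T)\neq0 .$$

For a feedforward network this is automatic, since $\delta=1$. Differentiating (2) gives

$$\frac{\partial\mathbf h}{\partial\boldsymbol\sigma}=(\mathbf 1-\mathbf W\mathbf T)^{-1}\,\mathbf J\,\frac{\partial F}{\partial\boldsymbol\sigma}.\tag{3}$$

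Among the cells, $N$ are *outputs*. They send no coupling to any cell, and $H(\boldsymbol\sigma)$ denotes the vector of their potentials. The other cells are *hidden*. The code is *faithful* if $H$ is a diffeomorphism onto its image. In that case $H$ has a density $\Psi$, with marginals $\Psi_i$, and its redundancy is

$$\mathcal R=\int\Psi\,\ln\frac{\Psi}{\prod_i\Psi_i}.\tag{4}$$

The code is *factorial* if $\mathcal R=0$.

A cell $m$ is *selective for source $a$* on an open set if, on that set,

$$\frac{\partial h_m}{\partial\sigma_a}\ne0,\qquad\frac{\partial h_m}{\partial\sigma_b}=0\quad\text{for all }b\ne a.\tag{5}$$

The setting also covers non-analytic mixtures which are themselves produced by a smooth network. One then takes for $F$ the identity, and counts the mixing cells among the $M$ cells. If no mixing cell is selective, any selective cell must belong to the coding network.

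### 1.2 Reducing the problem to a local identity

For a faithful code, $\Psi(H(\boldsymbol\sigma))=\prod_bp_b(\sigma_b)/|\det\partial H/\partial\boldsymbol\sigma|$. Suppose that the code is factorial. On a small box in the image of $H$, the function $\Psi$ is smooth, positive and almost everywhere equal to a product. It is therefore a product of smooth functions $q_i$ of one variable. We absorb the sign of the determinant into $q_1$. Near any point, the function

$$E\equiv\prod_{b=1}^Np_b(\sigma_b)-\det\frac{\partial H}{\partial\boldsymbol\sigma}\;\prod_{i=1}^Nq_i(H_i)\tag{6}$$

then vanishes identically.

The transfer functions of the outputs do not enter (2), so we may take the $q_i$ as their slopes. We may also regard each $p_b$ as the slope of an auxiliary cell with potential $\sigma_b$. By (3), the equation $E=0$ is then a single rational relation between the slopes of all the cells.

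## 2 Conditions for the existence of selective cells

### 2.1 Condition on the density of one source

**Theorem 1** *Fix $F$, the number of cells $M$ and a source $a$, and put $\rho=2(M+N')^2$. There is a nonzero polynomial $P(\boldsymbol\sigma;y_0,\dots,y_\rho)$ in the variables $y_j$, whose coefficients are polynomials over $\mathbb Q$ in the partial derivatives of $F$, with the following property. For any source densities, put*

$$\Pi_a(\boldsymbol\sigma)=P\big(\boldsymbol\sigma;\,p_a(\sigma_a),p_a'(\sigma_a),\dots,p_a^{(\rho)}(\sigma_a)\big).\tag{7}$$

*Then, for every network of $M$ cells which gives a faithful factorial code:*

- *(i) every open set on which $\Pi_a$ is not identically zero contains a ball on which some cell is selective for source $a$;*

- *(ii) if $\Pi_a\not\equiv0$ and the hidden transfer functions are analytic, the potential of some cell is, on the whole of $\mathbb R^N$, a nonconstant function of $\sigma_a$ alone.*

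The polynomial $P$ depends neither on the couplings, nor on the transfer functions, nor on the densities. The equation $\Pi_a=0$ takes over the role which Gaussianity plays for linear mixtures.

The proof is in the Appendix, and its idea is as follows. If no cell is selective, there is a direction in source space along which $\sigma_a$ stays fixed while every other nonconstant potential varies. By (6), the derivatives of $p_a$ are functions of the derivatives of the other slopes, and they are all constant along this direction. Each time one of them involves a new order of differentiation, its constancy costs the other slopes one degree of freedom at the next order. There are fewer than $M+N$ such degrees of freedom to lose. Hence only finitely many derivatives of $p_a$ can be algebraically independent.

We add four comments.

1. One cannot ask that the selective cell be an output. If a layer carries the sources, let its transfer functions make each of them a standard Gaussian, and apply a rotation. The new outputs are independent, and for a generic rotation none is selective.

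2. Part (ii) gives a test for separation which makes no reference to the values of the sources. Suppose that it applies to every $a$. Then the network contains $N$ cells carrying one source each, and their potentials are independent. Hence, *if the outputs are the only set of $N$ cells with independent nonconstant potentials, separation has been achieved.*

3. Replacing $(p_a,p_b)$ by $(cp_a,p_b/c)$ does not change (6). So $\Pi_a$ may be computed from any positive multiple of $p_a$.

4. The theorem also applies, with another polynomial, to networks which compute the likelihood of the data. Let $N'=N$, let $F$ be a diffeomorphism onto its image, and suppose that one output potential $h$ equals the log-density of $\mathbf S$ up to a constant. Then $\prod_bp_b-c\det(\partial F/\partial\boldsymbol\sigma)\,e^{h}=0$ for some constant $c$. The same proof works with this relation in place of (6), the slope of the output cell being $ce^h$.

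### 2.2 Sources which satisfy the condition

Let $g$ be the standard Gaussian density. Take $p_a(x)\propto\sum_lw_l\,g(x-c_l)$, with at least $\rho+1$ distinct centres $c_l$. Then $\Pi_a\not\equiv0$ for almost all weights, whatever the mixture $F$.

Indeed, choose $\boldsymbol\sigma^0$ such that $P(\boldsymbol\sigma^0;\cdot)\ne0$. The ratio $g^{(j)}/g$ is a polynomial of degree exactly $j$. By the Vandermonde determinant, the linear map from the weights to the derivatives of orders $0,\dots,\rho$ at $\sigma_a^0$ is therefore onto. With comment 3, $\Pi_a(\boldsymbol\sigma^0)$ is a nonzero polynomial in the weights.

One may also take infinitely many distinct centres, with independent weights $w_l$ uniform on $[0,2^{-l}]$. Conditioning on all but $\rho+1$ weights shows that, almost surely, the condition holds for all $M$ at once. In both cases $\Pi_a$ is analytic, so it is nonzero on a dense open set.

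When $F$ is the identity, $P$ has constant coefficients. Call a smooth function $u$ *transcendental* if there is no interval on which $u,u',u'',\dots$ satisfy a nonzero polynomial equation with constant real coefficients. A transcendental density satisfies the condition, on a dense open set, for every $M$. It therefore does so simultaneously for all mixtures produced by networks. By Hölder's theorem that $\Gamma$ satisfies no algebraic differential equation [8], an example is

$$p_a(x)\propto1/\Gamma(1+x^2).\tag{8}$$

### 2.3 The order of the condition

Non-Gaussianity alone is not enough, and the quadratic growth of $\rho$ cannot be avoided.

**Theorem 2** *Let $F$ be the identity, let $s\ge2$ be even, and let $M=N+8(s-1)$. No nonzero polynomial in $y_0,\dots,y_{s^2-2}$ has the property stated in Theorem 1.*

*Proof.* Take $a=1$. Let $\varphi$ be a polynomial of degree $s^2-1$ with $\varphi'>0$ on $\mathbb R$. These polynomials form a nonempty open set. Put $p_1=\varphi'\,g(\varphi)$ and $p_2=g$. The outputs

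$$\varphi(\sigma_1)+\sigma_2,\quad\varphi(\sigma_1)-\sigma_2,\quad\sigma_3,\ \dots,\ \sigma_N$$

form a faithful factorial code.

Suppose that two functions $u,v$ of $\sigma_1$ are available as affine combinations of the inputs and of activities $f_l(h_l)$. Four cells with transfer function $x^2$ then make their product available, since

$$8uv=(u+v+\sigma_2)^2-(u-v+\sigma_2)^2+(u+v-\sigma_2)^2-(u-v-\sigma_2)^2 .$$

None of these cells is selective for source 1. Following Paterson and Stockmeyer [20], compute $\sigma_1^2,\dots,\sigma_1^s$ with $s-1$ products. Then compute $\varphi$ by Horner's rule in $\sigma_1^s$, with $s-1$ more. The network has $M$ cells, and none is selective for source 1.

By (i), $\Pi_1$ must vanish for all these $\varphi$. But $p_1^{(j)}$ equals $\varphi^{(j+1)}g(\varphi)$ plus terms in lower derivatives of $\varphi$. At any fixed point, the vectors $(p_1,\dots,p_1^{(s^2-2)})$ therefore fill an open set as $\varphi$ varies. The polynomial is zero. ∎

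### 2.4 Comparison with other results

Separation *at the output*, without auxiliary variables, has been established for restricted classes of maps. These include post-nonlinear mixtures [21], conformal maps [5], maps with sparse Jacobians [24], and piecewise affine maps of Gaussian mixtures [12, 23]. The closest result is that of Manring and Huang [15], who allow any analytic map but need a kink in the source densities. The reconstruction of a network from its known input-output map [22] is a different problem. Theorem 1 concerns a class in which separation at the output is false, and it applies to sources which are as smooth as the network.

The method has several antecedents. An exceptional class described by a differential equation appears in the work of Hoyer et al. [9] on additive noise models. The elimination of unknown functions by differentiating along their level sets is due to Abel [1]. Our quadratic count is a nonlinear analogue of Bol's bound on the rank of a web [4]. Differential transcendence was applied to superpositions of functions by Ostrowski [19]. Finally, the qualitative fact behind the count is classical: a finitely generated differential field extension has finitely generated constants [13].

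## 3 Codes with small redundancy

Learning does not reach $\mathcal R=0$ exactly, and for a general $F$ no finite network need do so. The next theorem covers this situation. We write $\nabla_\perp$ for the gradient with respect to the sources other than $a$.

**Theorem 3** *Fix $F$, $M$ and $a$, and let $\Pi_a$ be as in Theorem 1. There are an integer $r$, an exponent $\gamma>0$ and, for each $\Lambda\ge1$, a constant $C$, such that the following holds.*

*Let a network of $M$ cells give a faithful code with $\mathcal R\le\varepsilon$, where $0<\varepsilon\le1$. Assume that on the ball $|\boldsymbol\sigma|\le\Lambda+1$ the following quantities are at most $\Lambda$ in absolute value:*

- *the couplings, and $f_m^{(j)}(h_m)$ for hidden $m$ and $1\le j\le r$;*
- *$p_b^{(j)}(\sigma_b)$ for all $b$ and $0\le j\le r$;*
- *the reciprocals of the $p_b(\sigma_b)$, of $\delta$ and of $\det\partial H/\partial\boldsymbol\sigma$.*

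*Then, outside a set of volume at most $C\varepsilon^\gamma$, at every point with $|\boldsymbol\sigma|\le\Lambda$ and $|\Pi_a(\boldsymbol\sigma)|\ge1/\Lambda$ there is a cell $m$ such that*

$$\nabla h_m\ne0,\qquad|\nabla_\perp h_m|\le C\varepsilon^\gamma\,|\nabla h_m|.\tag{9}$$

The proof is in the Appendix. Since (9) bounds an angle, a cell cannot satisfy it merely by being almost silent. The estimate is uniform over an infinite-dimensional family of transfer functions.

The theorem applies directly to infomax. With increasing output transfer functions onto $(0,1)$, the output entropy is at most $-\mathcal R$ [17]. A network whose output entropy is within $\varepsilon$ of the maximal value $0$ therefore has $\mathcal R\le\varepsilon$.

The constants $r$, $\gamma$ and $C$ are not explicit, and they depend on $M$. So there is no conflict with approximation theorems in which the number of cells tends to infinity [16].

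## 4 Adding layers until the code is factorial

### 4.1 Deep mixtures with unknown distortions

In this section the data $\mathbf S$ range over an open subset of $\mathbb R^N$, gradients are taken with respect to $\mathbf S$, and nothing is assumed analytic. A *layered network of depth $L$* has potentials

$$\mathbf h^1=\mathbf J^1\mathbf S-\boldsymbol\theta^1,\qquad\mathbf h^k=\mathbf J^k\,\mathbf f^{k-1}(\mathbf h^{k-1})-\boldsymbol\theta^k\quad(2\le k\le L).\tag{10}$$

Each cell has its own smooth transfer function. Layer $L$ consists of the $N$ outputs, and the other layers have any width.

We suppose that $\boldsymbol\sigma$ is the output of such a network, the *teacher*, and that $\mathbf S\mapsto\boldsymbol\sigma$ is a diffeomorphism onto $\mathbb R^N$. This is the case when the data arise from the sources by alternating invertible linear mixings with componentwise diffeomorphisms. We make two hypotheses on the teacher.

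**(H1)** The source densities and the slopes of the hidden cells are transcendental.

**(H2)** In each $\mathbf J^k$, any two rows are linearly independent. For $k\ge2$, each row has at least two nonzero entries.

The functions in (H1) need not be distinct. For instance, all hidden cells may use the sigmoid whose slope is (8).

**Theorem 4** *Assume (H1) and (H2) for a teacher of depth $L$. Let a second layered network, the student, give a faithful factorial code. Its widths, couplings and smooth transfer functions are arbitrary. Then*

- *(i) the student has depth at least $L$;*

- *(ii) if its depth is $L$, its outputs are the sources, up to a permutation and a strictly monotone change of each one.*

Consider the procedure of [18], with layers at least as wide as those of the teacher and with all of them readapted at each stage. By Theorem 4, a factorial code first becomes attainable at depth $L$, and every faithful factorial code of that depth separates the sources. It is essential to stop there, because (ii) fails at depth $L+1$ by comment 1 of section 2.1.

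### 4.2 Locating the selective cells

Two cells are *aligned* on a nonempty open set if their gradients are nonzero and proportional there. The following variant of Theorem 1 is proved in the Appendix.

**Lemma 1** *In a feedforward network, suppose that cell $0$ sends no coupling and has a transcendental slope $u_0$. Let $A$ and $B$ be real polynomials in the slopes of the other cells. Suppose that on a nonempty open set $A+B\,u_0(h_0)=0$, $B\ne0$ and $\nabla h_0\neq0$. Then another cell is aligned with cell $0$ on an open subset.*

We use it through the following consequence.

$(*)$ *Let $z_1,\dots,z_n$ be the potentials of cells which send no coupling and have transcendental slopes, and let $t_j$ be the value of the $j$-th slope at $z_j$. Suppose that each $\nabla z_j$ is nonzero on a dense set, and that none of these cells is aligned with any other cell on any open set. Consider a polynomial of degree at most one in each $t_j$, whose coefficients are polynomials in the remaining slopes. If it vanishes on an open set, so do all its coefficients.*

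To see this, write the polynomial as $A+Bt_1$. Lemma 1 forces $B\equiv0$, hence $A\equiv0$. Now repeat the argument on $A$ and $B$ with $t_2$, and so on.

*Proof of Theorem 4.* Let $h$ be a teacher potential in layer $k\ge2$. Let $z_j$ and $t_j$ be the potentials and slope values in layer $k-1$. Then

$$\nabla h=\sum_jJ_j\,t_j\,\nabla z_j ,\tag{11}$$

where at least two $J_j$ are nonzero, and the $\nabla z_j$ involve only slopes from layers below $k-1$.

*Step 1: any two distinct teacher cells have linearly independent gradients on a dense open set.* In layer 1 this is (H2). Assume it for the layers below $k$. Every layer has at least two cells, so the gradients in these layers are nonzero on a dense set. Hence $(*)$ applies to layer $k-1$, in the network formed by the first $k-1$ layers.

Suppose that $\nabla h\wedge\nabla h'=0$ on an open set. If $h'$ lies below layer $k$, then (11) and $(*)$ give $\nabla z_j\wedge\nabla h'=0$ for two values of $j$. At least one of these two cells is not $h'$, which contradicts the induction hypothesis. If $h'$ is another cell of layer $k$, with couplings $J'_j$, then $(*)$ gives

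$$(J_jJ'_l-J_lJ'_j)\,\nabla z_j\wedge\nabla z_l=0\qquad\text{for all }j<l .$$

The two rows are then proportional, contrary to (H2).

*Step 2: a student cell aligned with a teacher cell of layer $k$ lies in a layer $l\ge k$.* This is trivial for $k=1$. Assume it for $k-1$, and suppose that $h$ is aligned with a student cell $\tilde h$ of layer $l\le k-1$.

Consider the network formed by the teacher layers below $k$ and the student layers below $l$. By Step 1 and the induction hypothesis, no $z_j$ is aligned with another cell of this network. The gradient $\nabla\tilde h$ is a polynomial in the slopes of the student layers below $l$. We can therefore apply $(*)$ to $\nabla h\wedge\nabla\tilde h=0$. By (11), two of the $\nabla z_j$ are proportional to the nonzero vector $\nabla\tilde h$ on an open set. This contradicts Step 1.

*Step 3.* Regard the teacher and the student as one network, and give their outputs the slopes $p_b$ and $q_i$. Near any point, (6) becomes

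$$\det\frac{\partial\boldsymbol\sigma}{\partial\mathbf S}\prod_bp_b(\sigma_b)-\det\frac{\partial H}{\partial\mathbf S}\prod_iq_i(H_i)=0 .$$

Apply Lemma 1 to the teacher output $\sigma_a$. Within every open set, some cell is aligned with it on an open subset. By Step 1 this is a student cell, and by Step 2 its layer is at least $L$. This proves (i).

If the student has depth $L$, that cell is an output. Thus, on a dense set, some row of $\partial H/\partial\boldsymbol\sigma$ is a multiple of the unit vector $\mathbf e_a$. This is a closed condition, so it holds everywhere, and it holds for every $a$. The invertible matrix $\partial H/\partial\boldsymbol\sigma$ therefore has exactly one nonzero entry in each row and column. The pattern of these entries is locally constant, hence constant on $\mathbb R^N$. This proves (ii). ∎

## 5 Conclusion

For nonlinear mixtures, redundancy reduction leaves the output of a network undetermined but constrains its interior. A finite smooth network cannot remove the redundancy of its input without devoting a cell to each source, except for sources which obey a differential equation of order quadratic in the size of the network. Nearly factorial codes require nearly selective cells. For the deep mixtures of section 4, the shallowest network with a factorial code has these cells at its output.

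Three questions are left open. We have no explicit value for the exponent in Theorem 3. Elementary densities such as the logistic one obey differential equations of low order, and our condition does not decide their case. Finally, the theorems describe networks which have reached a small redundancy, and they do not say whether a given learning rule will reach it.

## Appendix: proofs of Theorem 1, Lemma 1 and Theorem 3

### A.1 An elimination identity

Let $\mathcal A$ be the $\mathbb Q$-algebra of functions generated by the partial derivatives of $F$ of orders at least one. It is stable under differentiation, and it is an integral domain because $F$ is analytic. For Lemma 1 we take $\mathcal A=\mathbb Q$.

A *scheme* consists of indeterminates $w_1,\dots,w_\nu$ and $t_1,\dots,t_n$, a nonzero $\delta\in\mathcal A[w,t]$, and elements

$$A,\ B,\ G_{mb}\ \in\ \mathcal A[w,t][1/\delta]\qquad(0\le m\le n,\ 1\le b\le N).$$

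A *realization* of the scheme on an open set $U\subset\mathbb R^N$ consists of real values of the $w$, smooth functions $h_0,\dots,h_n$ on $U$, and smooth functions $u_0,\dots,u_n$ of one variable. We require that the substitution $t_m=u_m(h_m)$ gives $\delta\neq0$ and $\partial_bh_m=G_{mb}$ on $U$.

For $Z\subset\{1,\dots,n\}$, put

$$E=A+B\,u_0(h_0),\qquad\Delta_Z=B\,|\nabla h_0|^2\prod_{m\ge1,\ m\notin Z}|\nabla h_0\wedge\nabla h_m|^2 .$$

Here $|\cdot\wedge\cdot|^2$ is the sum of the squares of the $2\times2$ minors. In the applications, $Z$ is the set of silent cells.

**Proposition** *Fix a scheme, a set $Z$ and an integer $\rho\ge\nu+n(n+1)/2$. There are a nonzero $P_Z\in\mathcal A[y_0,\dots,y_\rho]$ and integers $\kappa,s\ge1$ such that, in every realization,*

$$P_Z\big(u_0(h_0),\dots,u_0^{(\rho)}(h_0)\big)\,\Delta_Z^{\kappa}=\sum_{|\alpha|\le s}\Big(c_\alpha\,\partial^\alpha E+\sum_{m\in Z}\sum_bc_{\alpha mb}\,\partial^\alpha\partial_bh_m\Big).\tag{12}$$

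*The coefficients $c$ are fixed polynomials over $\mathcal A$ in $w$, $1/\delta$ and finitely many $u_m^{(j)}(h_m)$.*

*Proof.* Introduce indeterminates $t_{m,j}$ for $0\le m\le n$ and $j\ge0$, with $t_{m,0}=t_m$ for $m\geq1$. Write $y_j=t_{0,j}$. On the ring $\mathcal B=\mathcal A[w,t_{m,j}][1/\delta]$, extend the derivations $\partial_b$ of $\mathcal A$ by

$$\partial_bw=0,\qquad\partial_bt_{m,j}=G_{mb}\,t_{m,j+1}.$$

In any realization, the substitution $t_{m,j}=u_m^{(j)}(h_m)$ is a ring homomorphism which commutes with each $\partial_b$. We regard $E=A+By_0$ and $\Delta_Z$ as elements of $\mathcal B$, with the vector $G_m$ in place of $\nabla h_m$.

Let $I$ be the ideal generated by $E$, by the $G_{mb}$ with $m\in Z$, and by all their iterated derivatives. Let $\Sigma$ be the set of products $Q\Delta_Z^\kappa$, with $\kappa\ge0$ and $Q\in\mathcal A[y_0,\dots,y_\rho]$ nonzero. It is closed under multiplication. If $I$ meets $\Sigma$, substitution gives (12), after increasing $\kappa$ and $s$ if needed. We assume that $I\cap\Sigma=\emptyset$ and derive a contradiction.

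*Step 1: passage to a field.* There is a prime ideal which contains $I$ and is disjoint from $\Sigma$. Inside it, choose a prime $\mathfrak q$ minimal over $I$. For each $b$, the map

$$x\mapsto\sum_{j\ge0}(\partial_b^jx\bmod\mathfrak q)\,X^j/j!$$

is a ring homomorphism into the domain $(\mathcal B/\mathfrak q)[[X]]$. Its kernel is a prime between $I$ and $\mathfrak q$, so it equals $\mathfrak q$. Hence $\partial_b\mathfrak q\subset\mathfrak q$, and the $\partial_b$ act on the fraction field $K$ of $\mathcal B/\mathfrak q$.

Since $\mathfrak q$ misses $\Sigma$, the ring $\mathcal A$ embeds in $K$, the element $\Delta_Z$ is nonzero in $K$, and

$$y_0,\dots,y_\rho\ \text{ are algebraically independent over }\mathrm{Frac}\,\mathcal A.\tag{13}$$

*Step 2: a filtration.* Call $m$ *live* if $m\ge1$ and $m\notin Z$, and let $n'=n-|Z|$. Let $K_{-1}\subset K$ be the field generated by $\mathcal A$, the $w$, and the $t_{m,0}$ with $m\in Z$. It is stable under the $\partial_b$, because $G_m=0$ in $K$ for $m\in Z$. For $j\ge0$, put

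$$K_j=K_{j-1}(t_{m,j}:\ m\text{ live}),\qquad d_j=\mathrm{trdeg}(K_j/K_{j-1}).$$

Thus $d_0\le n'$. Let $\overline K_j$ be the field of elements of $K$ which are algebraic over $K_j$.

All the $G_{mb}$ lie in $K_0$. For $c\in K_0^N$, the derivation $\sum_bc_b\partial_b$ therefore maps $K_j$ into $K_{j+1}$, for every $j\geq-1$. Differentiating minimal polynomials, which are separable in characteristic zero, shows that it also maps $\overline K_j$ into $\overline K_{j+1}$.

Since $\Delta_Z\ne0$, we have $B\neq0$ and $G_0\ne0$, and no live $G_m$ is proportional to $G_0$. A vector space over an infinite field is not a finite union of proper subspaces. So there is $c\in K_0^N$ with $c\cdot G_0=0$ and $c\cdot G_m\ne0$ for all live $m$. Choose also $c'\in K_0^N$ with $c'\cdot G_0=1$. The corresponding derivations $D$ and $D'$ satisfy

$$Dy_i=0,\qquad D'y_i=y_{i+1},\qquad t_{m,j+1}=\frac{Dt_{m,j}}{c\cdot G_m}\quad(m\text{ live}).\tag{14}$$

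Moreover $y_0=-A/B$ lies in $K_0$.

*Step 3: if $j\ge0$ and some $z\in\overline K_j\setminus\overline K_{j-1}$ satisfies $Dz=0$, then $d_{j+1}\le d_j-1$.*

Complete $z=z_1$ to a transcendence basis $z_1,\dots,z_{d_j}$ of $\overline K_j$ over $K_{j-1}$. For live $m$, the element $t_{m,j}$ is algebraic over $K_{j-1}(z_1,\dots,z_{d_j})$. Apply $D$ to its minimal equation, and use $DK_{j-1}\subset K_j$ and $Dz_1=0$. This gives

$$Dt_{m,j}\in\overline K_j(Dz_2,\dots,Dz_{d_j}).$$

By (14), the field on the right contains $K_{j+1}$. Its transcendence degree over $K_j$ is at most $d_j-1$, as claimed.

*Step 4: the count.* Define the *level* of $y_i$ as the least $j\ge-1$ such that $y_i\in\overline K_j$. The level of $y_0$ is at most $0$. Since $y_{i+1}=D'y_i$, the level rises by at most one from $y_i$ to $y_{i+1}$.

Let $\ell$ be the largest level among $y_0,\dots,y_\rho$. If $\ell\ge0$, each of the levels $0,\dots,\ell$ is taken by some $y_i$. Step 3 then gives $d_j\le n'-j$ for $0\le j\le\ell$. In all cases,

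$$\mathrm{trdeg}(\overline K_\ell/\mathrm{Frac}\,\mathcal A)\le\nu+|Z|+\frac{n'(n'+1)}2\le\nu+\frac{n(n+1)}2\le\rho .$$

But $\overline K_\ell$ contains the $\rho+1$ elements in (13). This is the contradiction. ∎

### A.2 Proofs of Theorem 1 and Lemma 1

For Theorem 1, we use the scheme suggested by section 1.2. Cell $0$ has potential $\sigma_a$, and $u_0=p_a$. The other cells are the $M$ cells of the network, with their slopes as the $u_m$, and $N-1$ auxiliary cells with potentials $\sigma_b$ and slopes $p_b$, $b\ne a$. The parameters $w$ are the couplings.

The vectors $G_m$ are given by (3) for the network cells, and are unit vectors for the others. The relation $E$ is (6), so that $B=\prod_{b\ne a}p_b$. We have $n=M+N-1$ and $\nu=M(M+N')$, so $\rho=2(M+N')^2$ is admissible. For a set $Z$ of network cells,

$$\Delta_Z=\prod_{b\ne a}p_b(\sigma_b)\prod_{m\notin Z}|\nabla_\perp h_m|^2,\tag{15}$$

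where $m$ runs over network cells. We define $P=\prod_ZP_Z$, the product being over all such sets $Z$.

Let $U$ be an open set on which $\Pi_a\not\equiv0$. By shrinking it finitely many times, we find a ball in $U$ on which:

- $\Pi_a$ does not vanish, and $E\equiv0$;
- each $\nabla h_m$ and each $\nabla_\perp h_m$ is either identically zero or nowhere zero.

Let $Z$ be the set of network cells with $\nabla h_m\equiv0$ on this ball. The right side of (12) vanishes, while the factor $P_Z$ on the left does not. Hence $\Delta_Z=0$. By (15), some cell outside $Z$ has $\nabla_\perp h_m\equiv0$, and this cell is selective. This proves (i).

Under the hypothesis of (ii), the potentials are analytic by the implicit function theorem. The identity $\nabla_\perp h_m=0$ then extends from the ball to $\mathbb R^N$. ∎

For Lemma 1, take as parameters the couplings and the coefficients of $A$ and $B$, with $\delta=1$. Since cell $0$ sends no coupling, all gradients are polynomials in the couplings and the other slopes. We thus have a scheme with $\mathcal A=\mathbb Q$.

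Shrink the open set until each $\nabla h_m$ and each $\nabla h_0\wedge\nabla h_m$ is identically zero or nowhere zero. Let $Z$ be the set of cells with zero gradient. If no cell were aligned with cell $0$, then $\Delta_Z$ would not vanish, and (12) would give $P_Z(u_0,\dots,u_0^{(\rho)})=0$ on the range of $h_0$. This range contains an interval, so $u_0$ would not be transcendental. ∎

### A.3 Proof of Theorem 3

We need to know that a smooth function is rarely small unless its derivatives are small too.

**Lemma 2** *Let $v$ be a function on a ball, with derivatives up to order $s+1$ bounded by $C_1$. Let $\vartheta=3^{-s}$ and $0<\eta\le1$. The set of points where $|v|\le\eta$, but $|\partial^\alpha v|>\eta^\vartheta$ for some $|\alpha|\le s$, has volume at most $C\eta^\vartheta$. The constant $C$ depends only on $N$, $s$, $C_1$ and the radius.*

*Proof.* Consider first the set where $|v|\le\eta$ and $|\partial_bv|>\eta^{1/3}$. Cut each chord of the ball in direction $b$ into $O(\eta^{-1/3})$ intervals of length at most $\eta^{1/3}/(2C_1)$. On an interval which meets the set, $|\partial_bv|\ge\eta^{1/3}/2$. The part of that interval where $|v|\le\eta$ therefore has length at most $4\eta^{2/3}$. So the set has volume $O(\eta^{1/3})$.

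At a point of the set in the statement, there are $\beta$ and $b$, with $|\beta|<s$, such that $|\partial^\beta v|\le\eta^{3^{-|\beta|}}$ and $|\partial_b\partial^\beta v|>\eta^{3^{-|\beta|-1}}$. Apply the first case to each $\partial^\beta v$. ∎

We use the scheme of A.2, with $\kappa$ and $s$ increased so that they serve for all $Z$. Choose $r$ to exceed by at least two the numbers $s$ and $\rho$, and all the orders of derivatives which occur in the coefficients of (12). Below, constants depend only on $F$, $M$, $a$ and $\Lambda$. We may assume that $\varepsilon$ is below any fixed constant, since otherwise the exceptional set can be the whole ball.

*Step 1: the function $E$ is small.* Let $|\boldsymbol\sigma^*|\le\Lambda$. By the inverse function theorem and the assumed bounds, there is a cube $Q$ of fixed size, centred at $H(\boldsymbol\sigma^*)$, contained in the image of the unit ball around $\boldsymbol\sigma^*$. On $Q$, the density $\Psi$ is bounded below and has bounded derivatives up to order $r-1$. There is also a ball $U$ of fixed radius, centred at $\boldsymbol\sigma^*$, with $H(U)\subset Q$. A bounded number of such balls cover $|\boldsymbol\sigma|\le\Lambda$, so it suffices to work on $U$.

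Pinsker's inequality gives $\|\Psi-\prod_i\Psi_i\|_1\le\sqrt{2\varepsilon}$. The probability of $Q$ is bounded below, and a product law conditioned on a cube is still a product. So the law of $H$ conditioned on $Q$ is within $C\sqrt\varepsilon$ of a product law in $L^1$. It is then within $(N+1)C\sqrt\varepsilon$ of the product of its own marginals.

Take these marginals as the $q_i$, multiplying $q_1$ by the probability of $Q$ and by the sign of $\det\partial H/\partial\boldsymbol\sigma$. They have bounded derivatives up to order $r-1$. With this choice, the function $E$ of (6) has bounded derivatives up to order $s+1$ on $U$. By a change of variables,

$$\int_U|E|\,d\boldsymbol\sigma\le C\sqrt\varepsilon .$$

Hence $|E|\le\varepsilon^{1/4}$ outside a set of volume $C\varepsilon^{1/4}$.

*Step 2: the exceptional set.* Define an increasing sequence

$$\eta_0=\varepsilon^{1/4},\qquad\eta_{l+1}=\eta_l^{\,\vartheta/(4\kappa M)}\quad(0\le l\le M),$$

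and define $\gamma$ by $\eta_{M+1}=\varepsilon^\gamma$. Remove from $U$ the set where $|E|>\eta_0$. Remove also the sets given by Lemma 2 for $E$ at threshold $\eta_0$, and for each $\partial_bh_m$ at each threshold $\eta_0,\dots,\eta_M$. The volume removed is at most $C\eta_M^\vartheta\le C\varepsilon^\gamma$.

*Step 3: the selective cell.* Take a remaining point with $|\Pi_a|\ge1/\Lambda$. One of the $M+1$ intervals $(\eta_l,\eta_{l+1}]$ contains none of the $M$ numbers $|\nabla h_m|$. For this $l$, let $Z$ be the set of cells with $|\nabla h_m|\le\eta_l$.

By Step 2, the right side of (12) is at most $C\eta_l^\vartheta$ in absolute value. All the factors of $\Pi_a$ are bounded, so the factor $P_Z$ is bounded away from zero. The densities are bounded below. By (15),

$$\prod_{m\notin Z}|\nabla_\perp h_m|^{2\kappa}\le C\eta_l^\vartheta .$$

For small $\varepsilon$ the right side is less than one. The product is therefore not empty, and its smallest factor satisfies

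$$|\nabla_\perp h_m|\le(C\eta_l^\vartheta)^{1/(2\kappa M)}=C'\eta_{l+1}^2 .$$

Since $m\notin Z$, we have $|\nabla h_m|>\eta_{l+1}$. Hence $|\nabla_\perp h_m|\le C'\eta_{l+1}|\nabla h_m|\le C'\varepsilon^\gamma|\nabla h_m|$, which is (9). ∎
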